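\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Int}{\mathrm{int}}

\title{Exact pathwise rates for small-jump approximations\\ of multivariate CARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error caused by replacing the jumps smaller than $\epsilon$ in the driver of a multivariate CARMA($p,q$) process is determined up to constants, in integrated mean square and under optimal coupling. The leading moving average matrix is assumed injective. The driver has independent, square integrable, pure-jump components, with L\'evy densities comparable to $|z|^{-1-\alpha}$ near zero. For NIG drivers and a Brownian substitute, the error has order $\epsilon$, $\epsilon^2$, $\epsilon^3\sqrt{\log(1/\epsilon)}$ and $\epsilon^3$ when $p-q$ is $1$, $2$, $3$ and at least $4$, respectively. In the uniform norm these orders hold up to logarithmic factors, and exactly when $p-q\geq4$. No L\'evy driver with jump intensity $\lambda$ gives an error of smaller order than $\lambda^{-(p-q-1+1/\alpha)}$, and a compensated compound Poisson driver attains this order in integrated mean square.
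\end{abstract}

\section{Introduction}

Multivariate continuous time autoregressive moving average (MCARMA) processes are the outputs of linear systems driven by L\'evy noise, see \citet{marquardt} and \citet{schlemm}. A common driver is the normal inverse Gaussian (NIG) L\'evy process, which jumps infinitely often in every time interval. Following \citet{asmussen}, such a driver is often approximated by keeping the jumps of size at least $\epsilon$ and putting a Brownian motion in place of the others. For simulation of CARMA paths by truncation, see \citet{kawai}.

\citet{eggen} derives a transformation relation between vector ARMA (VARMA) and MCARMA processes from the Euler scheme, and applies it to an NIG-driven MCAR($4$) model of the stratosphere. The relation is supported by two convergence rates in the uniform norm, Propositions 2 and 3 of that paper. For NIG drivers they read $O(\epsilon^{1/2})$ for the Brownian substitute, and $O((\epsilon+h)^{1/2})$ when an Euler step $h$ is added. The Brownian motion is there independent of the jumps it replaces, so the two variances add. The accuracy of the approximation as a model for the path depends only on its law, however, and is measured by the best coupling.

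Better couplings are known. \citet{fournier} and \citet{bossy} couple the small jumps with Gaussian variables in each time step. \citet{dereich} uses an extension of the construction of \citet{kmt}, which gives $O(\epsilon\log(1/\epsilon))$ for the driver and hence for any MCARMA process. This is the best pathwise bound that we know of. At a fixed time, \citet{mariucci} obtain $O(\epsilon)$, and show that this is optimal over general small-jump measures. All these couplings leave the large jumps unchanged. Faster rates have been proved for time marginals, both for smooth test functions \citep{kohatsu,bossy} and in total variation \citep{bally}. In finite dimension, Gaussian smoothing is also known to reduce the Wasserstein distance between laws with matching moments, see \citet{chen} and \citet[Theorem E.4]{autran}.

The aim of this paper is to find the true pathwise rate. Put $r=p-q$. We assume that the leading moving average matrix is injective, and that the driver has independent, square integrable, pure-jump components with L\'evy densities comparable to $|z|^{-1-\alpha}$ near zero. Consider any substitute for the small jumps, made component by component, whose jumps are bounded by $\epsilon$, whose variance is $O(\epsilon^{2-\alpha})$ and whose jump intensity is $O(\epsilon^{-\alpha})$. Let $D_n$ be its error in the $n$th cumulant. Theorem~\ref{thm:rate} shows that the optimal coupling error in integrated mean square is of exact order
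\[
\epsilon^{1+\alpha(r-1)}+\sum_{2\leq n<1+\alpha r}D_n+D_{1+\alpha r}\sqrt{\log(1/\epsilon)},
\]
where the last term is present only if $\alpha r$ is an integer. Theorem~\ref{thm:best} shows that the first term is a barrier for every L\'evy driver with jump intensity $O(\epsilon^{-\alpha})$, and that the barrier is attained.

For an NIG-driven MCAR($4$) process of this kind, the two rates of \citet{eggen} become $\epsilon^3$ and $\epsilon^3+h$ under optimal coupling. This holds in the uniform norm, with matching lower bounds. A coupling which leaves the large jumps unchanged cannot do better than $\epsilon^{3/2}$. Our coupling therefore perturbs the sizes of the large jumps, on all scales between $\epsilon$ and $1$ at once.

Section~\ref{sec:model} introduces the model and the substitutes. The rates are derived in Section~\ref{sec:rate} and specialized to NIG drivers in Section~\ref{sec:nig}. The coupling is constructed in Appendix~\ref{app:coupling}.

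\paragraph{Notation}
A horizon $T>0$ is fixed. For a path $f$, let $|f|_{\Int}=(\int_0^T|f|^2dt)^{1/2}$ and $|f|_{\sup}=\sup_{[0,T]}|f|$. The symbol $|f|_\bullet$ stands for either norm. For a random variable, $\|\cdot\|_a=(E|\cdot|^a)^{1/a}$. Positive constants $c,C$ may change from line to line. They depend only on $T$, the model and the constant $K_0$ in Eq.~\eqref{eq:substitute}. We write $x\asymp y$ for $cy\leq x\leq Cy$. Throughout, $\epsilon\leq1/4$ is taken below a threshold with the same dependence.

\section{MCARMA models and small-jump substitutes}\label{sec:model}

This section defines the approximations and their errors. The problem is then reduced to one about iterated integrals of the driver.

\subsection{Model representations}

Let $L$ be a L\'evy process in $\R^m$, and let $p>q\geq0$. The $d$-dimensional MCARMA($p,q$) process is given by
\begin{equation}\label{eq:model}
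dX(t)=AX(t)\,dt+\beta\,dL(t),\qquad Y(t)=[X(t)]_1,
\end{equation}
where $[\,\cdot\,]_1$ selects the first $d$ rows. The matrix $A\in\R^{pd\times pd}$ is the block companion matrix with identity blocks on the superdiagonal and last block row $(-A_p,\ldots,-A_1)$. With $r=p-q$, the first $r-1$ blocks of $\beta\in\R^{pd\times m}$ vanish, and block $r$ is the leading moving average matrix $B_0\in\R^{d\times m}$. Hence
\begin{equation}\label{eq:kernel}
g(t)\triangleq[e^{At}\beta]_1=\frac{t^{r-1}}{(r-1)!}B_0+O(t^r),\qquad t\to0.
\end{equation}
The initial state $X(0)$ is square integrable. The next assumption is in force in the whole paper.

\begin{assumption}\label{ass}
The matrix $B_0$ has rank $m$. The components $L_1,\ldots,L_m$ are independent, centred and square integrable, and have no Gaussian part. There are $\alpha\in(0,2)$ and $K\geq1$ such that, on $0<|z|\leq1$, the L\'evy measure $\nu_k$ of $L_k$ has a density between $K^{-1}|z|^{-1-\alpha}$ and $K|z|^{-1-\alpha}$.
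\end{assumption}

A finite measure $\mu$ on $[-\epsilon,\epsilon]$ determines a centred L\'evy process with characteristic exponent
\[
\int\frac{e^{i\theta z}-1-i\theta z}{z^2}\,\mu(dz).
\]
Such integrands are extended to $z=0$ by continuity, so that $\mu(\{0\})$ is the Brownian variance. The compensated sum $S_k$ of the small jumps of $L_k$ corresponds to $\mu_k(dz)=z^2I_{\{|z|<\epsilon\}}\nu_k(dz)$.

An \emph{$\epsilon$-substitute} $L'$ is a L\'evy process with independent components, obtained by replacing each $S_k$ with a process $S_k'$ which is independent of the large jumps. Its measure $\mu_k'$ on $[-\epsilon,\epsilon]$ is required to satisfy
\begin{equation}\label{eq:substitute}
\mu_k'([-\epsilon,\epsilon])\leq K_0\epsilon^{2-\alpha},\qquad
\int_{z\neq0}z^{-2}\mu_k'(dz)\leq K_0\epsilon^{-\alpha}.
\end{equation}
Deleting the small jumps corresponds to $\mu_k'=0$, and the Brownian substitute to $\mu_k'=\mu_k(\R)\delta_0$. The cumulant errors are
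\begin{equation}\label{eq:cumulants}
\Delta_{k,n}=\int z^{n-2}(\mu_k'-\mu_k)(dz),\qquad
D_n=\max_k|\Delta_{k,n}|\leq C\epsilon^{n-\alpha},\qquad n\geq2.
\end{equation}

For any L\'evy process $L'$ in $\R^m$, let $Y'$ solve Eq.~\eqref{eq:model} with driver $L'$ and the same $X(0)$. Define
\[
\W_\bullet(Y,Y')=\inf\big\|\,|Y-Y'|_\bullet\big\|_2 .
\]
The infimum is over all couplings of $L$ and $L'$ which are independent of $X(0)$. No adaptedness is required. For deterministic $X(0)$ this is the quadratic Wasserstein distance between the path laws. Note that $\W_{\Int}\leq\sqrt T\,\W_{\sup}$.

\subsection{Reduction to iterated integrals}

For a finite signed measure $\xi$ on $(0,\infty)$, or the differential of a c\`adl\`ag path, put
\[
\I\xi(t)=\int_{(0,t]}\frac{(t-s)^{r-1}}{(r-1)!}\,\xi(ds),\qquad 0\leq t\leq T.
\]
Smooth functions are integrated against paths by parts. Write $J=\I\,dL$ and $J'=\I\,dL'$.

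\begin{lemma}\label{lem:reduction}
For every coupling, $|Y-Y'|_\bullet\asymp|J-J'|_\bullet$ almost surely.
\end{lemma}

\begin{proof}
Let $g(t,s)=g(t-s)$ and $f=J-J'$. Integrate $\int_0^tg(t,s)\,d(L-L')(s)$ by parts $r$ times. By Eq.~\eqref{eq:kernel}, only the last boundary term remains:
\[
(Y-Y')(t)=B_0f(t)+\int_0^t(-\partial_s)^rg(t,s)f(s)\,ds .
\]
This gives $|Y-Y'|_\bullet\leq C|f|_\bullet$. Since $B_0$ is injective, Gr\"onwall's inequality gives $|f(t)|\leq C|(Y-Y')(t)|+C\int_0^t|Y-Y'|\,ds$, and the reverse bound follows.
\end{proof}

The same proof works if $\beta$ is a deterministic $C^r$ function of time with the same zero blocks, provided that $B_0(t)$ has rank $m$ on $[0,T]$. One then takes $g(t,s)=[e^{A(t-s)}\beta(s)]_1$. Theorems~\ref{thm:rate} and~\ref{thm:best} use the linear system only through Lemma~\ref{lem:reduction}, so they also cover a smooth and positive seasonal volatility.

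\section{The exact convergence rate}\label{sec:rate}

The lower bounds are derived first, and are then matched by a coupling. Afterwards we optimize over the driver and add the Euler scheme. Define
\[
n_*=1+\alpha r,\qquad \gamma=n_*-\alpha,\qquad N=\lfloor\alpha r\rfloor+3,
\]
so that $N\geq3$ and $N>n_*$. For an $\epsilon$-substitute, let
\begin{equation}\label{eq:R}
R=\epsilon^\gamma+\sum_{2\leq n<n_*}D_n+D_{n_*}\sqrt{\log(1/\epsilon)},
\end{equation}
with $D_{n_*}=0$ when $n_*$ is not an integer.

\subsection{Lower bounds}

By Lemma~\ref{lem:reduction} it suffices to bound one component of $J-J'$ from below, so the processes in the following arguments are real valued. Fix $\psi\in C_c^\infty(0,1)$ with $0\leq\psi\leq1$ and $\psi=1$ on $[1/3,2/3]$. If $L$ has characteristic exponent $\Psi$, then for $b\geq0$ the variable $\int\psi((t-b)/\tau)\,dL(t)$ has characteristic function $e^{\Lambda_\tau}$, where
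\[
\Lambda_\tau(\theta)=\tau\int_0^1\Psi(\theta\psi(t))\,dt .
\]
Define $\Lambda_\tau'$ from $L'$ in the same way, and put
\[
w(\tau)=\sup_{\theta\neq0}\frac{|e^{\Lambda_\tau(\theta)}-e^{\Lambda'_\tau(\theta)}|}{|\theta|}.
\]
This Fourier distance is used for marginals by \citet[Proposition 2]{mariucci}. For paths, the contributions of different time scales add up.

\begin{lemma}\label{lem:scales}
For every coupling of any two real L\'evy processes,
\[
\int_0^{T/2}\tau^{2r-2}w(\tau)^2\,\frac{d\tau}{\tau}\leq C\,E|J-J'|_{\Int}^2 .
\]
\end{lemma}

\begin{proof}
Let $f=(J-J')I_{[0,T]}$ and $F(\tau,b)=\tau^{-1}\int\psi^{(r)}((t-b)/\tau)f(t)\,dt$. The Fourier transform of $\psi^{(r)}$ vanishes at zero and decays rapidly. Plancherel's theorem therefore gives
\[
\int_0^\infty\!\!\int_\R F(\tau,b)^2\,db\,\frac{d\tau}\tau=C|f|_{\Int}^2.
\]
For $\tau,b\in(0,T/2)$, integration by parts gives $\int\psi((t-b)/\tau)\,d(L-L')=(-1)^r\tau^{1-r}F(\tau,b)$. Since $|e^{i\theta x}-e^{i\theta y}|\leq|\theta||x-y|$, we get $\tau^{r-1}w(\tau)\leq\|F(\tau,b)\|_2$. Square and integrate over $b$ and $\tau$.
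\end{proof}

Under Assumption~\ref{ass}, $\int(1-\cos\theta z)\,\nu_k(dz)$ is at most $C|\theta|^\alpha$ for all $\theta$, and at least $c|\theta|^\alpha$ for $|\theta|\geq1$. Thus there are constants $c_1,C_1>0$ with
\begin{equation}\label{eq:exponent}
-\operatorname{Re}\Lambda_\tau(\theta)\leq C_1\tau|\theta|^\alpha\quad(\theta\in\R),\qquad
-\operatorname{Re}\Lambda_\tau(\theta)\geq c_1\tau|\theta|^\alpha\quad(|\theta|\geq1).
\end{equation}

\begin{proposition}\label{prop:barrier}
Let $\lambda\geq1$, and let $L'$ be any L\'evy process in $\R^m$ whose L\'evy measure has total mass at most $\lambda$. Then $\W_{\Int}(Y,Y')\geq c\lambda^{-(r-1+1/\alpha)}$.
\end{proposition}

\begin{proof}
Consider the first components, and let $\tau\leq\min(1,T/2,c_1/(8\lambda))$. The jumps of $L'$ contribute at most $2\lambda\tau\leq c_1/4$ to $-\operatorname{Re}\Lambda_\tau'$. Hence, for some $v=v(\tau)\geq0$,
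\[
v\theta^2\leq-\operatorname{Re}\Lambda'_\tau(\theta)\leq v\theta^2+c_1/4,\qquad\theta\in\R.
\]
Put $\theta_0=\tau^{-1/\alpha}$. As $\alpha<2$, there is a constant $k\geq1$ with $k^2c_1/4\geq C_1k^\alpha+1$.

If $v\theta_0^2\leq c_1/4$, then at $\theta_0$ we have $|e^{\Lambda'_\tau}|\geq e^{-c_1/2}$ and $|e^{\Lambda_\tau}|\leq e^{-c_1}$. Otherwise, at $k\theta_0$ we have $|e^{\Lambda'_\tau}|\leq e^{-C_1k^\alpha-1}$ and $|e^{\Lambda_\tau}|\geq e^{-C_1k^\alpha}$. In both cases $w(\tau)\geq c\tau^{1/\alpha}$. Insert this in Lemma~\ref{lem:scales}.
\end{proof}

\begin{proposition}\label{prop:lower}
Every $\epsilon$-substitute satisfies $\W_{\Int}(Y,Y')\geq cR$.
\end{proposition}

\begin{proof}
The jump intensity of $L'$ is at most $C\epsilon^{-\alpha}$, so Proposition~\ref{prop:barrier} gives $\W_{\Int}\geq c\epsilon^\gamma$.

Fix a component and drop its index. Let $\tau=s^\alpha$ with $\epsilon\leq s\leq s_T\triangleq(T/2)^{1/\alpha}$. For $|x|\leq1$, Taylor's formula gives
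\begin{equation}\label{eq:expansion}
(\Lambda_\tau'-\Lambda_\tau)(x/s)=\sum_{n=2}^{N-1}\frac{(ix)^n}{n!}\,\Delta_ns^{\alpha-n}\int_0^1\psi^n\,dt+O\big((\epsilon/s)^{N-\alpha}\big).
\end{equation}
The left side has modulus at most $Cx^2(\epsilon/s)^{2-\alpha}$. This is at most $1$ on a fixed interval $|x|\leq x_0\leq1$. There, Eq.~\eqref{eq:exponent} and the inequality $|e^z-1|\geq|z|/4$ for $|z|\leq1$ bound the same modulus by $Cw(\tau)/s$.

The coefficients of a polynomial of degree below $N$ are bounded by a constant times its supremum on $[-x_0,x_0]$. Apply this in Eq.~\eqref{eq:expansion} and multiply by $s^\gamma=s\tau^{r-1}$. For $2\leq n<N$ we obtain
\[
|\Delta_n|s^{n_*-n}\leq C\tau^{r-1}w(\tau)+C\epsilon^{N-\alpha}s^{n_*-N}.
\]
Square, and integrate with respect to $d\tau/\tau=\alpha\,ds/s$. By Lemma~\ref{lem:scales} and $N>n_*$,
\[
\Delta_n^2\int_\epsilon^{s_T}s^{2(n_*-n)}\frac{ds}s\leq C\W_{\Int}^2+C\epsilon^{2\gamma}\leq C\W_{\Int}^2 .
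\]
The integral is at least $c$ for $n<n_*$, and at least $c\log(1/\epsilon)$ for $n=n_*$.
\end{proof}

\subsection{From a coupling of the large jumps to the exact rate}

The last proof shows that a cumulant error $D_n$ costs about $D_ns^{n_*-n}$ on the time scale $s^\alpha$. This is the typical waiting time between jumps of size $s$. The coupling uses exactly these jumps to absorb the error on that scale.

\begin{proposition}\label{prop:upper}
Every $\epsilon$-substitute satisfies
\[
\W_{\Int}(Y,Y')\leq CR,\qquad
\W_{\sup}(Y,Y')\leq C\sum_{2\leq n<n_*}D_n+C\epsilon^\gamma\log^C(1/\epsilon).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:coupling}.
\end{proof}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, for all sufficiently small $\epsilon$ and uniformly over $\epsilon$-substitutes,
\[
\W_{\Int}(Y,Y')\asymp\epsilon^{1+\alpha(r-1)}+\sum_{2\leq n<1+\alpha r}D_n+D_{1+\alpha r}\sqrt{\log(1/\epsilon)},
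\]
where the last term is omitted unless $\alpha r$ is an integer. With $R$ denoting the right side,
\[
cR\leq\W_{\sup}(Y,Y')\leq CR+C\epsilon^{1+\alpha(r-1)}\log^C(1/\epsilon).
\]
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:lower} and~\ref{prop:upper}.
\end{proof}

\subsection{The best driver with a given jump intensity}

Let $\mathcal L_\lambda$ be the class of all L\'evy processes in $\R^m$ whose L\'evy measure has mass at most $\lambda$. The drift, the Gaussian part and the dependence between components are unrestricted. Matching moments of the L\'evy measure is known to improve weak errors, see \citet{kohatsu}. Theorem~\ref{thm:rate} turns this device into an optimal pathwise approximation.

\begin{theorem}\label{thm:best}
Under Assumption~\ref{ass}, for all sufficiently large $\lambda$,
\[
\inf_{L'\in\mathcal L_\lambda}\W_{\Int}(Y,Y')\asymp\lambda^{-(r-1+1/\alpha)} .
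\]
This order is attained by a compensated compound Poisson process. For $\W_{\sup}$ the same lower bound holds, and the upper bound holds with an additional factor $\log^C\lambda$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:barrier}. For the upper bound, restrict $\mu_k$ to each of $(-\epsilon,0)$ and $(0,\epsilon)$, and replace the restriction by its Gauss quadrature with $r$ nodes. The resulting positive measure $\mu_k'$ has the same moments as $\mu_k$ up to degree $2r-1$. Hence $D_n=0$ for $n\leq2r+1$, and in particular for $n\leq n_*$.

Let $z_j$ be a positive node, and let $P$ be its Lagrange polynomial among the positive nodes. As $P$ has degree $r-1$, exactness of the quadrature and Assumption~\ref{ass} give
\[
z_j=\frac{\int_0^\epsilon zP^2\,d\mu_k}{\int_0^\epsilon P^2\,d\mu_k}
\geq K^{-2}\,\frac{\int_0^\epsilon P(z)^2z^{2-\alpha}dz}{\int_0^\epsilon P(z)^2z^{1-\alpha}dz}\geq c\epsilon .
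\]
The last step uses scaling and the equivalence of norms on polynomials of degree below $r$. The negative nodes are treated alike. Thus Eq.~\eqref{eq:substitute} holds with a constant $K_0$ depending only on the model, and $L'$ has jump intensity at most $C\epsilon^{-\alpha}$. Take $\epsilon=(C/\lambda)^{1/\alpha}$ in Theorem~\ref{thm:rate}.
\end{proof}

\subsection{The Euler scheme}

For a step $h$, put $\underline s=h\lfloor s/h\rfloor$ and define
\[
X^h(t)=X(0)+\int_0^tAX^h(\underline s)\,ds+\beta L'(t),\qquad Y^h=[X^h]_1 .
\]
On the grid, $Y^h$ obeys the VARMA recursion of \citet[Theorem 1]{eggen}, driven by the increments of $L'$. The distance $\W_\bullet(Y,Y^h)$ is defined by the same infimum as before.

\begin{proposition}\label{prop:euler}
Let $r\geq2$, and let $L'$ be an $\epsilon$-substitute with $D_2=0$. For all $h$ below a threshold depending only on $T$ and the model, and in both norms,
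\[
\W_\bullet(Y,Y^h)\asymp h+\W_\bullet(Y,Y').
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:euler}.
\end{proof}

\section{The NIG-L\'evy-driven MCARMA process: A case study}\label{sec:nig}

The general rates are now evaluated for independent centred NIG components, and compared with what is possible when the large jumps are held fixed. The NIG L\'evy density is
\[
\frac{a\delta}{\pi|z|}\,e^{bz}K_1(a|z|),\qquad |b|<a,\quad\delta>0,
\]
where $K_1$ is the modified Bessel function of the second kind, see \citet{barndorff}. Since $K_1(x)\sim1/x$ at zero, the conditions on the driver in Assumption~\ref{ass} hold with $\alpha=1$.

\begin{corollary}\label{cor:nig}
Let $L$ have independent centred NIG components, and let $B_0$ have rank $m$. Then $\W_{\Int}(Y,Y')$ has the exact orders listed in Table~\ref{tab}. The orders of $\W_{\sup}(Y,Y')$ agree with these up to powers of $\log(1/\epsilon)$. For the Brownian substitute with $r\geq4$, and for small $\epsilon$ and $h$,
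\begin{equation}\label{eq:nig}
\W_{\sup}(Y,Y')\asymp\epsilon^3,\qquad \W_{\sup}(Y,Y^h)\asymp\epsilon^3+h .
\end{equation}
\end{corollary}

\begin{table}[ht]
\centering
\caption{Exact order of $\W_{\Int}(Y,Y')$ for NIG drivers, where $r=p-q$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Small jumps are & $r=1$ & $r=2$ & $r=3$ & $r\geq4$\\
\midrule
deleted & $\epsilon\sqrt{\log(1/\epsilon)}$ & $\epsilon$ & $\epsilon$ & $\epsilon$\\
replaced by Brownian motion & $\epsilon$ & $\epsilon^2$ & $\epsilon^3\sqrt{\log(1/\epsilon)}$ & $\epsilon^3$\\
replaced as in Theorem~\ref{thm:best} & $\epsilon$ & $\epsilon^2$ & $\epsilon^3$ & $\epsilon^r$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Here $\gamma=r$ and $n_*=r+1$. Deletion gives $D_2\asymp\epsilon$. The Brownian substitute gives $D_2=0$ and $D_4\asymp\epsilon^3$. Its third cumulant error has modulus
\[
\frac{2a\delta}\pi\int_0^\epsilon z^2|\sinh(bz)|K_1(az)\,dz=O(\epsilon^3)
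\]
in each component. In all cases $D_n=O(\epsilon^{n-1})$ by Eq.~\eqref{eq:cumulants}. Apply Theorem~\ref{thm:rate} and Proposition~\ref{prop:euler}.
\end{proof}

All three drivers in Table~\ref{tab} have jump intensity of order $1/\epsilon$. In $\W_{\Int}$, the Brownian substitute is therefore rate optimal precisely when $r\leq2$.

The model fitted by \citet{eggen} has $d=m=2$, $p=4$, $q=0$ and an invertible $B_0$. With constant volatility, Eq.~\eqref{eq:nig} applies to it. A cutoff $\epsilon$ of order $h^{1/3}$ is then enough to reach the Euler error, and no cutoff of larger order is. The last result shows that this rate requires a change of the large jumps.

\begin{proposition}\label{prop:fixed}
Let $L'$ be the Brownian substitute under Assumption~\ref{ass}. Every coupling in which $L$ and $L'$ have the same jumps of size at least $\epsilon$ satisfies $\|\,|Y-Y'|_{\Int}\|_2\geq c\epsilon^{1+\alpha/2}$. For NIG drivers the bound is $c\epsilon^{3/2}$.
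\end{proposition}

\begin{proof}
Now $L_1-L_1'=S_1-S_1'$, so we may apply Lemma~\ref{lem:scales} with $\Lambda_\tau,\Lambda_\tau'$ defined from $S_1,S_1'$. Take $\theta=\epsilon^{\alpha/2-1}$ and $\tau\leq T/2$. Then $\theta\epsilon\leq1$ and $\Lambda'_\tau(\theta)\geq-C$. Since $\cos y-1+y^2/2\geq y^4/30$ for $|y|\leq1$,
\[
\operatorname{Re}\Lambda_\tau(\theta)-\Lambda'_\tau(\theta)\geq c\tau\theta^4\epsilon^{4-\alpha}.
\]
Hence $w(\tau)\geq c\tau\theta^3\epsilon^{4-\alpha}=c\tau\epsilon^{1+\alpha/2}$, and Lemmas~\ref{lem:reduction} and~\ref{lem:scales} give the claim.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{ass}, the integrated pathwise error of a small-jump substitute is determined, up to constants, by $\epsilon$ and the cumulant errors of order at most $1+\alpha(p-q)$. Matching these cumulants gives the best rate available to any L\'evy driver with the same jump intensity.

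In the uniform norm the exact order is obtained when a cumulant error dominates $\epsilon^\gamma$ by a power of $\epsilon$, as for the Brownian substitute in the NIG-driven MCAR($4$) model. In the other cases a logarithmic gap remains, and we do not know the correct power of the logarithm. Drivers with dependent components, and state dependent jump coefficients, are not treated here.

\appendix

\section{Proof Proposition \ref{prop:upper}}\label{app:coupling}

Three existing ideas are used. Splitting off jumps with a smooth size distribution, and integrating by parts in those sizes, is done as in \citet{bally}. Bounding a Wasserstein distance by the speed of an interpolation goes back to \citet{benamou} and \citet{otto}. The use of dyadic scales is in the spirit of \citet{kmt}. The step particular to this proof is to pass the error from one level of large jumps to the next by polynomial interpolation in time.

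By Lemma~\ref{lem:reduction} and independence of the components, it suffices to couple $J$ and $J'$ when $m=1$. Such a coupling also couples the drivers on $[0,T]$, since $J$ determines $L$. We drop the component index. For random elements of $L^2[0,T]$, $\W_\bullet$ denotes the infimum of $\|\,|\cdot-\cdot|_\bullet\|_2$ over all couplings, with $|\cdot|_{\sup}$ read as the essential supremum. It satisfies the triangle inequality. As both norms are lower semicontinuous, $\W_\bullet^2$ of two mixtures is at most the average of $\W_\bullet^2$ over the mixing variable \citep[Theorem 4.8]{villani}. Below, $a\geq2$ is arbitrary and constants do not depend on it. The proof has five stages.

\paragraph{1. Levels and nodes.}
Put $s_l=2^l\epsilon$ and $\tau_l=s_l^\alpha$ for $l=0,\ldots,\ell$, where $s_\ell\in(1/4,1/2]$. Let $\varphi$ be the probability density proportional to $e^{-1/((x-1)(2-x))}$ on $(1,2)$, and let $\zeta$ have this density. The variable $1/((\zeta-1)(2-\zeta))$ has an exponential moment, and $|\varphi^{(j)}(\zeta)|/\varphi(\zeta)$ is bounded by a constant times its $2j$th power. Hence
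\begin{equation}\label{eq:score}
\|\varphi^{(j)}(\zeta)/\varphi(\zeta)\|_a\leq Ca^{2j},\qquad E[\varphi^{(j)}(\zeta)/\varphi(\zeta)]=0,\qquad1\leq j\leq N.
\end{equation}

For a small constant $c_0>0$, the L\'evy density is at least $c_0s_l^{-1-\alpha}\varphi(z/s_l)$ on each of the disjoint intervals $(s_l,2s_l)$. We can therefore split off from the large jumps independent Poisson processes $\Pi_0,\ldots,\Pi_\ell$ on $(0,\infty)$. The process $\Pi_l$ has rate $c_0/\tau_l$, and carries independent jump sizes distributed as $s_l\zeta$. Let $\G$ be the $\sigma$-algebra generated by the jump times of these processes, and let $\|\cdot\|_{a,\G}$ be the conditional $L^a$ norm.

Divide $(0,\infty)$ into consecutive blocks of level $l$ as follows. Given the left endpoint $b$, let $M$ be the least positive integer such that each of the intervals
\[
(b+2jM\tau_l,\ b+(2j+1)M\tau_l],\qquad j=0,\ldots,r-1,
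\]
contains a point of $\Pi_l$. The block is $B=(b,b+2rM\tau_l]$. The first points of $\Pi_l$ in these $r$ intervals are its \emph{nodes}. They are at least $|B|/(2r)$ apart.

The right endpoint is a stopping time, so successive values of $M$ are i.i.d., and $P(M>k)\leq re^{-c_0k}$. Let $\mathcal B_l$ consist of the first $\lceil T/\tau_l\rceil$ blocks. These cover $(0,T]$, and
\begin{equation}\label{eq:blocks}
E\sum_{B\in\mathcal B_l}|B|^x\leq(Cx)^x\tau_l^{x-1},\qquad x\geq1.
\end{equation}

Let $\mathcal V$ be the Euclidean space of signed measures on the nodes of $\mathcal B_0,\ldots,\mathcal B_\ell$. Let $Z\in\mathcal V$ collect the jump sizes at the nodes. Given $\G$, it has a smooth, compactly supported product density $\Phi$. We may write
\begin{equation}\label{eq:split}
J=\I(Z+dS+dQ),\qquad J'\overset{d}{=}\I(Z+dS'+dQ),
\end{equation}
where $Q$ contains the other large jumps and the compensator of all large jumps. Given $\G$, the three terms in each sum are independent. Nodes beyond $T$ are allowed, and have no effect on $\I$.

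\paragraph{2. Projection onto the nodes.}
For $t\in B\in\mathcal B_l$ with nodes $t_1,\ldots,t_r$, define
\[
\pi_l(t)=\sum_{j=1}^r\Big(\prod_{i\neq j}\frac{t-t_i}{t_j-t_i}\Big)\delta_{t_j}\in\mathcal V,
\qquad P_l\xi=\int_{(0,T]}\pi_l(t)\,\xi(dt).
\]
Set $\pi_{\ell+1}=0$ and $P_{\ell+1}=0$. By the separation of the nodes, the Lagrange coefficients have supremum and total variation at most $C$ on $B$.

Let $\xi$ be a signed measure on $(0,T]$, or the differential of a c\`adl\`ag path stopped at $T$. For $v\in B\cap(0,T]$,
\begin{equation}\label{eq:local}
|\I(\xi-P_l\xi)(v)|\leq C|B|^{r-1}\xi^*(B),\qquad \xi^*(B)\triangleq\sup_{t\in B}|\xi(B\cap(0,t])| .
\end{equation}
Indeed, blocks to the left of $B$ contribute zero, because interpolation reproduces the polynomial $t\mapsto(v-t)^{r-1}$. Blocks to the right lie beyond $v$. The contribution of $B$ is bounded by integration by parts.

Suppose that $\xi$ is random, and that $\|\xi^*(B)\|_{a,\G}\leq\rho|B|$ for all $B\in\mathcal B_l$, with $\rho$ deterministic. By Eq.~\eqref{eq:local},
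\[
E|\I(\xi-P_l\xi)|_{\Int}^2\leq C\rho^2E\sum_B|B|^{2r+1},\qquad
E|\I(\xi-P_l\xi)|_{\sup}^a\leq(C\rho)^aE\sum_B|B|^{ra}.
\]
With Eq.~\eqref{eq:blocks}, this gives
\begin{equation}\label{eq:projection}
\big\|\,|\I(\xi-P_l\xi)|_{\Int}\big\|_2\leq C\rho\,\tau_l^r,\qquad
\big\|\,|\I(\xi-P_l\xi)|_{\sup}\big\|_2\leq Ca^r\rho\,\tau_l^{r-1/a}.
\end{equation}

We apply this first to $\xi=dS$ and $l=0$. We have $\log Ee^{\pm S(\tau_0)/\epsilon}\leq\tau_0\epsilon^{-2}\mu(\R)\leq C$. Doob's inequality then gives $\|\sup_{t\leq\tau_0}|S(t)|\|_a\leq Ca\epsilon$. Since $S$ is independent of $\G$ and block lengths are multiples of $\tau_0$, we can take $\rho=Ca\epsilon^{1-\alpha}$. The choices $a=2$ and $a=2+\log(1/\epsilon)$ yield
\begin{equation}\label{eq:first}
\big\|\,|\I(dS-P_0dS)|_{\Int}\big\|_2\leq C\epsilon^\gamma,\qquad
\big\|\,|\I(dS-P_0dS)|_{\sup}\big\|_2\leq C\epsilon^\gamma\log^C(1/\epsilon).
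\end{equation}
The same holds for $S'$. It remains to couple $Z+P_0dS$ with $Z+P_0dS'$.

\paragraph{3. A continuity equation.}
In this stage all expectations are conditional on $\G$. For $u\in[0,1]$, let $S^u$ be the L\'evy process determined by $(1-u)\mu+u\mu'$, independent of $Z$ and $\G$. Put $U_u=Z+P_0dS^u$. The characteristic exponent of $P_0dS^u$ is affine in $u$, so the law of $U_u$ is weakly continuous in $u$. For $F\in C_c^\infty(\mathcal V)$, Fourier inversion gives
\[
\frac{d}{du}EF(U_u)=\int_0^T\!E\int\frac{F(U_u+z\pi_0(t))-F(U_u)-z\,\partial_{\pi_0(t)}F(U_u)}{z^2}\,(\mu'-\mu)(dz)\,dt,
\]
where $\partial_\pi$ is the derivative in direction $\pi$. By Taylor's formula with integral remainder,
\begin{equation}\label{eq:generator}
\frac{d}{du}EF(U_u)=\int_0^T\bigg[\sum_{n=2}^{N-1}\frac{\Delta_n}{n!}E\,\partial^n_{\pi_0(t)}F(U_u)
+\int_{-\epsilon}^{\epsilon}\chi(y)\,E\,\partial^N_{\pi_0(t)}F(U_u+y\pi_0(t))\,dy\bigg]dt,
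\end{equation}
where
\[
\chi(y)=\operatorname{sgn}(y)\int_{z/y>1}\frac{(z-y)^{N-1}}{(N-1)!\,z^2}\,(\mu'-\mu)(dz),\qquad|\chi(y)|\leq C\epsilon^{N-1-\alpha}.
\]

Directional derivatives commute. Suppressing $t$, we can therefore telescope over the levels:
\[
\partial_{\pi_0}^n=\sum_{l=0}^\ell\big(\partial_{\pi_l}^n-\partial_{\pi_{l+1}}^n\big)
=\sum_{l=0}^\ell\mathcal D_{l,n}\,\partial_{\pi_l-\pi_{l+1}},\qquad
\mathcal D_{l,n}=\sum_{j=0}^{n-1}\partial_{\pi_l}^j\partial_{\pi_{l+1}}^{n-1-j}.
\]
Move $\mathcal D_{l,n}$ onto the density $\Phi$, whose derivatives vanish wherever $\Phi$ does. With $H_{l,n}(t)=(-1)^{n-1}(\mathcal D_{l,n}\Phi)(Z)/\Phi(Z)$, we obtain for every $x\in\mathcal V$
\begin{equation}\label{eq:parts}
E\,\partial^n_{\pi_0(t)}F(Z+x)=\sum_{l=0}^\ell E\big[H_{l,n}(t)\,\partial_{\pi_l(t)-\pi_{l+1}(t)}F(Z+x)\big].
\end{equation}
The operator $\mathcal D_{l,n}$ is homogeneous of order $n-1$, has bounded coefficients, and acts on at most $2r$ coordinates. These belong to levels $l$ and $l+1$. As $\Phi$ is a product, $H_{l,n}(t)$ depends only on the jump sizes of these two levels. By Eq.~\eqref{eq:score},
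\begin{equation}\label{eq:weights}
EH_{l,n}(t)=0,\qquad\|H_{l,n}(t)\|_{a,\G}\leq Ca^{2N}s_l^{1-n},\qquad2\leq n\leq N.
\end{equation}

The shift $y\pi_0(t)$ in Eq.~\eqref{eq:generator} is removed by regarding it as one more small jump. For $u<1$, the L\'evy measure of $S^u$ dominates $\kappa\,dy$ on $(-\epsilon,\epsilon)$, where $\kappa=(1-u)K^{-1}\epsilon^{-1-\alpha}$. On $[0,T]$, the process $S^u$ is thus the sum of the jumps given by a Poisson process $\Gamma$ of intensity $\kappa$ on $(0,T]\times(-\epsilon,\epsilon)$ and an independent L\'evy process. Adding a point $(t,y)$ to $\Gamma$ adds $y\pi_0(t)$ to $U_u$. The Mecke formula \citep[Theorem 4.1]{last} therefore gives, for integrable $\Theta$,
\begin{equation}\label{eq:mecke}
\int_0^T\!\!\int_{-\epsilon}^\epsilon E\,\Theta(t,y,Z,U_u+y\pi_0(t))\,dy\,dt=\kappa^{-1}E\sum_{(t,y)\in\Gamma}\Theta(t,y,Z,U_u).
\end{equation}
Define random signed measures on $(0,T]$ by
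\[
\xi_l=\sum_{n=2}^{N-1}\frac{\Delta_n}{n!}H_{l,n}(t)\,dt+\kappa^{-1}\sum_{(t,y)\in\Gamma}\chi(y)H_{l,N}(t)\,\delta_t,
\]
and put $V_{u,l}=(P_l-P_{l+1})\xi_l$ and $V_u=\sum_{l=0}^\ell V_{u,l}$. Equations~\eqref{eq:generator}, \eqref{eq:parts} and~\eqref{eq:mecke} combine to
\begin{equation}\label{eq:continuity}
\frac d{du}EF(U_u)=E\langle\nabla F(U_u),V_u\rangle,\qquad0<u<1.
\end{equation}

\paragraph{4. The size of the velocity.}
Put
\[
\rho_l=\sum_{n=2}^{N-1}|\Delta_n|s_l^{1-n}+\epsilon^{N-\alpha}s_l^{1-N}.
\]
The number $\mathcal N$ of points of $\Gamma$ over a time interval of length $\tau_0$ is Poisson with mean at most $2(1-u)$. The identity $E\mathcal N^a=E\mathcal N\cdot E(\mathcal N+1)^{a-1}$ gives $\|\mathcal N\|_a\leq Ca(1-u)^{1/a}$. Also, $\kappa^{-1}|\chi|\leq C\epsilon^N/(1-u)$.

A $\G$-measurable interval $B$ with $|B|\geq\tau_0$ is covered by at most $2|B|/\tau_0$ intervals of length $\tau_0$. Apply Minkowski's inequality and Eq.~\eqref{eq:weights}, first conditionally on $\Gamma$. The total variation of $\xi_l$ then satisfies
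\begin{equation}\label{eq:variation}
\big\|\,|\xi_l|(B)\big\|_{a,\G}\leq Ca^{2N+1}(1-u)^{1/a-1}\rho_l|B| .
\end{equation}

For $l<\ell$, write $V_{u,l}=(\xi_l-P_{l+1}\xi_l)-(\xi_l-P_l\xi_l)$ and use Eq.~\eqref{eq:projection} at both levels. For $l=\ell$, use $|\I P_\ell\xi_\ell|_{\sup}\leq C|\xi_\ell|((0,T+1])$ and $\tau_\ell\asymp1$. In all cases,
\begin{align}
\big\|\,|\I V_{u,l}|_{\Int}\big\|_2&\leq C(1-u)^{-1/2}\rho_l\tau_l^r,\label{eq:vint}\\
\big\|\,|\I V_{u,l}|_{\sup}\big\|_2&\leq Ca^{C}(1-u)^{1/a-1}\rho_l\tau_l^{r-1/a}.\label{eq:vsup}
\end{align}

Given $\G$ and $\Gamma$, the vector $V_{u,l}$ is centred and depends only on the sizes at levels $l$ and $l+1$. Hence $\I V_{u,l}$ and $\I V_{u,k}$ are orthogonal in $L^2(\Omega\times[0,T])$ when $|l-k|\geq2$. We use this with Eq.~\eqref{eq:vint}. In Eq.~\eqref{eq:vsup} we take $a=a_l\triangleq2+\log(1/s_l)$, so that $\tau_l^{-1/a_l}\leq e^2$, and use the triangle inequality. Since $\int_0^1(1-u)^{1/a-1}du=a$,
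\begin{equation}\label{eq:speed}
\int_0^1\big\|\,|\I V_u|_{\Int}\big\|_2\,du\leq C\Big(\sum_{l=0}^\ell\rho_l^2\tau_l^{2r}\Big)^{1/2},\qquad
\int_0^1\big\|\,|\I V_u|_{\sup}\big\|_2\,du\leq C\sum_{l=0}^\ell a_l^C\rho_l\tau_l^r .
\end{equation}
Here
\[
\rho_l\tau_l^r=\sum_{n=2}^{N-1}|\Delta_n|s_l^{n_*-n}+\epsilon^{N-\alpha}s_l^{n_*-N}.
\]
A term with $n<n_*$ decays geometrically from $l=\ell$ downwards, and contributes at most $C|\Delta_n|$ to both bounds. The terms with $n>n_*$ and the last term decay geometrically from $l=0$ upwards, starting from at most $C\epsilon^\gamma$ by Eq.~\eqref{eq:cumulants}. A term with $n=n_*$ equals $|\Delta_{n_*}|\leq C\epsilon^\gamma$ on each of the $\ell+1\asymp\log(1/\epsilon)$ levels. The two right sides in Eq.~\eqref{eq:speed} are therefore bounded by the two right sides in Proposition~\ref{prop:upper}.

\paragraph{5. The coupling.}
We use the superposition principle \citep[Theorem 8.2.1]{ambrosio}, which states the following. Let $(\eta_u)_{u\in[0,1]}$ be a weakly continuous curve of probability measures on a Euclidean space. Suppose that $\partial_u\eta_u+\operatorname{div}(b_u\eta_u)=0$ in the sense of distributions, for a Borel field with $\int_0^1\!\int|b_u|^{x}d\eta_u\,du<\infty$ for some $x>1$. Then there is a random absolutely continuous path $\omega$ such that $\omega_u$ has law $\eta_u$ for every $u$, and $\dot\omega_u=b_u(\omega_u)$ for almost every $u$.

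Condition on $\G$. Let $\eta_u$ be the law of $U_u$, and let $b_u(x)$ be a jointly Borel version of $E[V_u\mid U_u=x]$. The continuity equation is Eq.~\eqref{eq:continuity}. The integrability condition holds with exponent $3/2$, because Eq.~\eqref{eq:variation} bounds $\|V_u\|_{2,\G}$ by a multiple of $(1-u)^{-1/2}$. The endpoints $(\omega_0,\omega_1)$ couple $U_0$ and $U_1$. By the inequalities of Minkowski and Jensen,
\[
\big\|\,|\I(\omega_1-\omega_0)|_\bullet\big\|_{2,\G}\leq\int_0^1\big\|\,|\I V_u|_\bullet\big\|_{2,\G}\,du .
\]
Add the same conditionally independent $dQ$ to both endpoints. Averaging over $\G$, by convexity and Minkowski's inequality, gives
\[
\W_\bullet\big(\I(Z+P_0dS+dQ),\ \I(Z+P_0dS'+dQ)\big)\leq\int_0^1\big\|\,|\I V_u|_\bullet\big\|_2\,du .
\]
Combine this with Eqs.~\eqref{eq:split}, \eqref{eq:first} and~\eqref{eq:speed} through the triangle inequality. \qed

\section{Proof Proposition \ref{prop:euler}}\label{app:euler}

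Let $X'$ be the state of $Y'$. We have
\[
(X'-X^h)(t)=\int_0^tA(X'-X^h)(\underline s)\,ds+A\int_0^t\Big(\int_{\underline s}^sAX'(v)\,dv+\beta(L'(s)-L'(\underline s))\Big)ds .
\]
Since $D_2=0$, the drivers have the same covariance. Doob's and Gr\"onwall's inequalities then bound the $L^2$ norms of $|L'|_{\sup}$ and $|X'|_{\sup}$ by $C$.

At grid points, $\int_0^t(L'(s)-L'(\underline s))\,ds$ is a sum of at most $T/h$ independent centred terms of variance $O(h^3)$. Between grid points it changes by at most $2h|L'|_{\sup}$. The same two inequalities now give $\|\,|Y'-Y^h|_{\sup}\|_2\leq Ch$. Consequently
\[
|\W_\bullet(Y,Y^h)-\W_\bullet(Y,Y')|\leq Ch,
\]
and it suffices to prove $\W_{\Int}(Y,Y^h)\geq ch$.

Absorb the square root of the covariance of $L(1)$ into $\beta$, and use the Frobenius inner product. Let $v(t)$ and $v^h(t)$ be the traces of the covariances of $Y(t)$ and $Y^h(t)$, given $X(0)$. Then $v(t)=\int_0^t|g|^2ds$, and every coupling satisfies
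\begin{equation}\label{eq:sd}
\|Y(t)-Y^h(t)\|_2\geq\big|\sqrt{v(t)}-\sqrt{v^h(t)}\big| .
\end{equation}
Write $t=nh+x$ with $0\leq x<h$. As $r\geq2$, we have $g(0)=0$, and so
\[
v^h(t)=h\sum_{j=0}^{n-1}\big|[(I+xA)(I+hA)^j\beta]_1\big|^2 .
\]
With $t_j=jh+x$, the matrix in this sum equals $g(t_j)-\frac h2t_jg''(t_j)+O(h^2)$. The error formula for a left Riemann sum gives, uniformly on $[0,T]$,
\[
v(t)-v^h(t)=h\Big(\frac12|g(t)|^2+\int_0^ts\langle g(s),g''(s)\rangle\,ds\Big)+O(h^2).
\]
By Eq.~\eqref{eq:kernel} and analyticity of $g$, the bracket is asymptotic to $\frac{r-1}2|B_0|^2t^{2r-2}/((r-1)!)^2$ as $t\to0$. It is therefore bounded below by a positive constant on some fixed interval. For small $h$, the right side of Eq.~\eqref{eq:sd} is at least $ch$ on that interval, and the claim follows by integration. \qed

\end{document}
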